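# Certified tail postcoloring in long-run variance estimation of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail postcoloring estimates the first few autocovariances from the data and takes the rest from a fitted model. One hopes for parametric accuracy when the model is right and valid inference when it is wrong. We determine how far this is possible for a Markov chain in dimension $d$ with a positive $s$-Hölder transition density. Every uniformly valid upper confidence bound must pay, at every chain, the variance of $\ell_\star$ freely estimated lags, even if its model is exactly right. The integer $\ell_\star$ is explicit. It jumps at $s/d=1/4,\ 1/8,\ 1/12,\ (2-\sqrt3)/4,\ldots$ and grows like $(\log 2)\,d/(2s)$. Between the jumps, a new estimator that tests its model before using it attains the bound, constant included. This bound differs from the semiparametric efficiency bound, which pays for one lag, and from the local minimax bound, which pays for at least $d/(2s)-1$ lags. For reversible chains two lags suffice in every dimension, without knowledge of $s$, and two are necessary when $s<d/4$.

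## 1 Introduction

Standard errors for dependent data rest on an estimate of the long-run variance. Such estimates enter robust tests in econometrics (Newey and West, 1987; Andrews, 1991) and stopping rules in Markov chain Monte Carlo (MCMC; Jones et al., 2006).

Let $\{X_t\}$ be stationary with mean $\mu$ and autocovariances $\gamma_k$. The long-run variance (LRV) is $v=\sum_{k\in\mathbb Z}\gamma_k$. A kernel estimator adds up weighted sample autocovariances to a bandwidth $\ell$. Its variance has order $\ell/n$, and $\ell$ must diverge to remove the bias. Even under geometric decay, the mean-squared error of flat-top kernels has order $(\log n)/n$ (Politis, 2011).

A model can shorten the bandwidth. Andrews and Monahan (1992) use one to prewhiten the series. Liu and Chan (2026) use one to supply the omitted lags, and call this tail postcoloring. They propose that the bandwidth should switch automatically between a parametric arm and a nonparametric arm, giving the rate $n^{-1/2}$ if any one of several coloring models is correct. Their theorems concern a fixed process and a deterministic diverging bandwidth, so they leave open whether the switch can be trusted. The difficulty is that a model may be too accurate to be rejected and still bias $v$ by much more than $n^{-1/2}$. For linear functionals over convex classes, this prevents confidence intervals from adapting (Low, 1997); see also Pötscher (2002).

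We study the question when $X_t=g(S_t)$ for an observed Markov chain $\{S_t\}$, as in MCMC. Here the state can be used to check the model. We obtain three results.

1. We find the best performance that a uniformly valid confidence bound can have at a given chain. It equals the efficiency bound of a Markov model of order $\ell_\star$, although every chain in the class has order one. A postcolored estimator attains it whenever one of its coloring models is well specified.
2. When $d/s$ is large, this performance is strictly better than the local minimax bound. The ratio of the two variances is asymptotically at most $\log 2$. A correct model therefore helps, by a limited amount.
3. Under reversibility the cost falls to two lags. Without reversibility, a uniformly valid procedure cannot have the parametric rate at any chain if it must cover all $s$, or if it sees only $\{X_t\}$ and must cover all $d$.

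Section 2 gives the setting. Section 3 constructs the estimator and states the main theorems. Section 4 treats multiple models and reversible chains. Section 5 relates the results to earlier work. The proofs are in the Appendix.

## 2 Notation, setting and the variance of $\ell$ lags

Let $\|f\|_{C^s}$ be the usual Hölder norm, with derivatives up to the largest integer below $s$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. A subscript $\pi$ refers to $L^2(\pi)$. The constants $c,C>0$ depend neither on $n$ nor on the chain within its class.

**Assumption 2.1.** We observe $S_{1:n}$ from a stationary Markov chain on $[0,1]^d$ whose transition density belongs to
$$\mathcal P=\mathcal P(s,L)=\{p:\ p\ge 1/L,\ \|p\|_{C^s}\le L\},\qquad s>0,\ L>1.$$
Moreover $X_t=g(S_t)$, where $g$ is known, bounded, measurable and not almost everywhere constant.

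We call $p$ *interior* if both inequalities are strict. The stationary density satisfies $\pi\ge1/L$ and $\|\pi\|_{C^s}\le L$. Let $P$ be the transition operator and $P^*$ its adjoint in $L^2(\pi)$. Since $p(x,y)\ge L^{-2}\pi(y)$, both operators contract centered functions by the factor $\rho=1-L^{-2}$, in $L^2(\pi)$ and in the supremum norm. Hence
$$\operatorname{Var}\Big\{\frac1m\sum_{t=1}^m f(S_{t:t+k})\Big\}\le \frac{C(k+1)}{m}\,\mathsf E f^2(S_{0:k}).\tag{2.1}$$

**Definition 2.1 (Honesty).** Let $\alpha\in(0,1)$. A statistic $U_n$ is an *honest* upper confidence bound over $\mathcal P$ if
$$\liminf_{n\to\infty}\ \inf_{p\in\mathcal P}\mathsf P_p\{v(p)\le U_n\}\ge1-\alpha .$$

The term follows Li (1989). Upper bounds are what protect a simulation from stopping too early. The case $\alpha=1/2$ includes point estimators that are uniformly asymptotically median unbiased. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

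Put $g_c=g-\mu$ and $Y_t=g_c(S_t)$. The expected sums of the past and of the future, given the present state, are
$$a=\sum_{k\ge1}P^{*k}g_c,\qquad b=\sum_{k\ge1}P^kg_c .$$
They define the backward and forward martingale differences of Gordin (1969),
$$D_t^*=Y_t+a(S_t)-a(S_{t+1}),\qquad D_t=Y_t+b(S_t)-b(S_{t-1}),$$
both of variance $v$. With $w=\sum_{k\ge0}P^k(g_c^2+2g_cb-v)$, set
$$u_\ell(S_{0:\ell})=2\Big\{a(S_0)+\sum_{t=0}^{\ell-1}Y_t\Big\}D_\ell+w(S_\ell)-Pw(S_{\ell-1}),\qquad \sigma_\ell^2=\mathsf E u_\ell^2 .\tag{2.2}$$

**Lemma 2.1.** *Under Assumption 2.1 the following hold.*

*(i) $\sigma_\ell^2=\sigma_1^2+4\sum_{k=2}^\ell\mathsf E(D_0^*D_k)^2$. Also $c\ell\le\sigma_\ell^2\le C\ell$, the sequence is strictly increasing, and $\sigma_\ell^2/\ell\to4v^2$.*

*(ii) If $u=u(S_{0:\ell})$ is bounded and $\mathsf E(u\mid S_{0:\ell-1})=0$, then $\sum_{i,j\in\mathbb Z}\mathsf E(Y_iY_ju)=\mathsf E(uu_\ell)$. The series converges absolutely, and uniformly over $|u|\le C$.*

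Part (ii) identifies $u_\ell$ as the efficient influence function of $v$ in the nonparametric Markov model of order $\ell$. Thus $\sigma_1^2$ is the classical efficiency bound for our problem, and each further lag costs about $4v^2$.

## 3 The certified tail postcoloring technique

### 3.1 Motivations

We need only two things from a coloring model: its versions $\bar a$ and $\bar b$ of $a$ and $b$. Let $\bar a_t$ and $\bar b_t$ be $\bar a(S_t)$ and $\bar b(S_t)$ minus their means. For $\ell\ge1$, define
$$\psi_t=Y_t^2+2\sum_{k=1}^{\ell}Y_tY_{t+k}+2\big\{Y_t\bar b_{t+\ell}+\bar a_t(Y_{t+\ell}+\bar b_{t+\ell}-\bar b_{t+\ell-1})\big\},\qquad v(\ell)=\mathsf E\psi_0 .\tag{3.1}$$
The first two terms give the truncated kernel estimator. The term in braces supplies the tail.

**Lemma 3.1 (Bias).** *Let $r=(I-P)(b-\bar b)$ and $r^*=(I-P^*)(a-\bar a)$. Then*
$$v-v(\ell)=2\sum_{k>\ell}\langle r^*,P^{k-2}r\rangle_\pi .\tag{3.2}$$

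The functions $P^ir$ and $P^{*i}r^*$ are regressions of model residuals on earlier or later states, so the data can bound them. On a grid of $K$ cubes, a squared norm can be tested down to about $K^{1/2}/n$. Any larger error that escapes the tests must live on a finer grid, where the next application of $P$ damps it strongly. Testing and damping can then be repeated. This leads to the following exponents.

**Definition 3.1 (Critical bandwidth).** Let $\beta=s/d$, and set
$$\kappa_2=\frac{2}{1+4\beta},\qquad \kappa_{2j+1}=(1-2\beta)\kappa_{2j},\qquad \kappa_{2j+2}=(1-4\beta)\kappa_{2j}\qquad(j\ge1).$$
The critical bandwidth is $\ell_\star=\min\{\ell\ge1:\kappa_{\ell+1}\le1\}$. We call $\beta$ a *jump point* if $\kappa_{\ell_\star+1}=1$.

For $2\le k\le\ell_\star$, an error of nearly $n^{\kappa_k/2-1}\gg n^{-1/2}$ can be hidden at lag $k$ unless that lag is estimated directly.

To define the estimator, let $K$ range over $\{2^{md}:m\ge0\}$. Let $\Pi_K$, with kernel $\Pi_K(x,y)$, be the Lebesgue-orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on the partition into $K$ dyadic cubes. Put
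$$N=\lfloor n/\log n\rfloor,\qquad M=\lceil\log^2n\rceil,\qquad \lambda_K=K^{1/2}M/n,$$
and let $K_0$ be the smallest $K\ge n/M^3$. Then $\lambda_{K_0}\asymp n^{-1/2}/\log n$.

**Definition 3.2 (Certified tail postcoloring).** Split the sample into blocks $B_0,B_1,B_2$ of length $N$ and a remaining block $B_3$, separated by gaps of length $M$. An average over a block uses the times for which all required observations lie in that block.

1. *Fit.* From $B_0$, compute the sample mean $\bar\mu$ and functions $\bar a,\bar b$ whose $C^s$ norms are bounded by a fixed constant. Let $\bar D_t$ and $\bar D_t^*$ be $D_t$ and $D_t^*$ with $(\bar\mu,\bar a,\bar b)$ in place of $(\mu,a,b)$.
2. *Test.* Let $T_{i,K}$ be the average of $\Pi_K(S_t,S_{t'})\bar D_{t+i}\bar D_{t'+i}$ over $t\in B_1$ and $t'\in B_2$. Define $T^*_{i,K}$ likewise with $\bar D^*_{t-i}\bar D^*_{t'-i}$. The model is *certified* if
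$$\max(T_{i,K},T^*_{i,K})\le\lambda_K\qquad\text{for all }1\le i\le\lceil\ell_\star/2\rceil\text{ and }K_0\le K\le n^2 .$$
3. *Postcolor.* If the model is certified, take $\ell=\ell_\star$. Otherwise take $\ell=M$ and $\bar a=\bar b=0$. Compute (3.1) on $B_3$, centering by sample means. Let $\hat v$ be the average of the resulting series. Let $\hat\sigma^2$ be the absolute value of the sum of its sample autocovariances over lags $|k|\le2M$.

The coloring model is *well specified at $p$* if, up to additive constants in $\bar a$ and $\bar b$,
$$\|\bar a-a\|^2+\|\bar b-b\|^2=o_p(n^{-1/2}/\log n).\tag{3.3}$$
A correct regular parametric model has squared error $O_p(1/N)$, well within this requirement. Sufficiently accurate nonparametric fits also qualify.

### 3.2 Optimal bandwidth and the exact efficiency bound

The first theorem applies to all procedures, including those designed with a particular $p_0$ in mind.

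**Theorem 3.2 (Lower bound).** *Let $U_n$ be honest over $\mathcal P(s,L)$. For every interior $p_0$ and every $x>0$,*
$$\limsup_{n\to\infty}\mathsf P_{p_0}\big[n^{1/2}\{U_n-v(p_0)\}\le x\big]\le\Phi\{x/\sigma_{\ell_\star}(p_0)-z\}.\tag{3.4}$$

**Theorem 3.3 (Optimality).** *Suppose that $\beta$ is not a jump point.*

*(i) Whatever the coloring model, $n^{1/2}(\hat v-v)/\hat\sigma\Rightarrow\mathrm N(0,1)$ and $\hat\sigma=O_p(\log n)$, uniformly over $\mathcal P(s,L)$. In particular, $U_n=\hat v+z\hat\sigma n^{-1/2}$ is honest.*

*(ii) If the model is well specified at $p_0$, then $\hat\sigma\to\sigma_{\ell_\star}(p_0)$ in probability, and $U_n$ attains equality in (3.4) for every $x$.*

The procedure does not use $L$. Together, the theorems show that $\sigma_{\ell_\star}n^{-1/2}$ is the smallest standard error compatible with a uniformly valid normal approximation.

### 3.3 Theoretical comparison

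Solving $\kappa_k=1$ shows that $\ell_\star\ge2,3,4,5,6$ exactly when $\beta$ is below, respectively,
$$\frac14,\qquad\frac18,\qquad\frac1{12},\qquad\frac{2-\sqrt3}{4},\qquad\frac{5-\sqrt{17}}{16}.$$
Honest inference therefore cannot reach the classical bound $\sigma_1^2$ when $s<d/4$. Taking logarithms in Definition 3.1 gives $\ell_\star\sim(\log2)/(2\beta)$ as $\beta\to0$.

The worst case near $p_0$ is harder than $p_0$ itself.

**Theorem 3.4 (Local worst case).** *Let $\ell_\dagger=\max\{1,\lceil1/(2\beta)\rceil-1\}$, and let $U_n$ be honest over $\mathcal P(s,L)$. For every interior $p_0$, every $C^s$-neighborhood $\mathcal U\subset\mathcal P$ of $p_0$, and every $x>0$,*
$$\limsup_{n\to\infty}\ \inf_{p\in\mathcal U}\mathsf P_p\big[n^{1/2}\{U_n-v(p)\}\le x\big]\le\Phi\{x/\sigma_{\ell_\dagger}(p_0)-z\}.$$

Since $\ell_\star/\ell_\dagger\to\log2$, the certified estimator improves on the local minimax bound at a well specified chain, and loses no coverage in doing so. In a regular parametric model the two bounds coincide. They separate here because the least favorable neighbors of $p_0$ can be detected.

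**Corollary 3.5 (Limits of automatic switching).** *Suppose that either*

*(a) $U_n$ is honest over $\mathcal P(s,L)$ for all $s$ and $L$; or*

*(b) $U_n$ depends only on $X_{1:n}$ and is honest over $\mathcal P(s,L)$ in every dimension $d'\ge d$, with $g$ acting on the first $d$ coordinates.*

*Then $\limsup_n\mathsf P_{p_0}[n^{1/2}\{U_n-v(p_0)\}\le x]\le\alpha$ for every interior $p_0$ and every $x$. In particular, $U_n-v(p_0)$ is not $O_p(n^{-1/2})$.*

Case (b) covers prewhitening and the estimators of Liu and Chan (2026), with any bandwidth rule. They may have the parametric rate at a correct model, but then they cannot support an honest bound of that order.

**Example 3.1.** Let $g(x)=\sqrt3(2x_1-1)$ and $p(x,y)=1+\phi g(x)g(y)$ with $|\phi|<1/3$. Then $\gamma_k=\phi^{|k|}$. The AR(1) coloring model $\bar a=\bar b=\bar\phi g/(1-\bar\phi)$ is well specified when $\bar\phi$ is the lag-one sample autocorrelation, clipped to $[-1/2,1/2]$. At $\phi=0$ we have $\sigma_\ell^2=4/5+4\ell$. For Lipschitz densities ($s=1$), the numbers of lags are as follows. The last row anticipates Section 4.2.

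| $d$ | 3 | 5 | 7 | 9 | 13 | 25 | 100 |
|---|---|---|---|---|---|---|---|
| Classical efficiency bound | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Honest bound, $\ell_\star$ | 1 | 2 | 2 | 3 | 4 | 8 | 34 |
| Local worst case, at least $\ell_\dagger$ | 1 | 2 | 3 | 4 | 6 | 12 | 49 |
| Honest bound over reversible chains | 1 | 2 | 2 | 2 | 2 | 2 | 2 |

## 4 Generalization and extension

### 4.1 Multi-model certified estimator

Fit a fixed number of coloring models on $B_0$ and test each one. Use the first certified model, or the bandwidth $M$ if none is certified.

**Proposition 4.1.** *Theorem 3.3 holds for this estimator. Part (ii) requires only that one of the models be well specified.*

Multiple robustness thus has no asymptotic cost, and no weights need to be chosen.

### 4.2 Reversible chains

If $P=P^*$ and $\bar a=\bar b$, then $r=r^*$. The term $k=2$ in (3.2) becomes $\|r\|_\pi^2$, so a single covariance measures the error of the model at all resolutions.

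Modify Definition 3.2 as follows. Take $\bar a=\bar b$, required only to be bounded by a fixed constant, and let $\Pi_K$ project onto piecewise constants. Certify the model if $T_{1,K_0}\le\lambda_{K_0}$ and the average of $\bar D_t^*\bar D_{t+2}$ over $B_1$ is at most $Mn^{-1/2}$. For a certified model use $\ell=2$. This procedure involves neither $s$ nor $L$.

**Theorem 4.2.** *Let $\mathcal R(s,L)$ be the set of reversible members of $\mathcal P(s,L)$.*

*(i) For every $s$ and $L$, the modified procedure satisfies $n^{1/2}(\hat v-v)/\hat\sigma\Rightarrow\mathrm N(0,1)$ uniformly over $\mathcal R(s,L)$. If the model is well specified at $p_0$, then $\hat\sigma\to\sigma_2(p_0)$ in probability.*

*(ii) If $U_n$ is honest over $\mathcal R(s,L)$, then (3.4) holds at every reversible interior $p_0$, with $\min(\ell_\star,2)$ in place of $\ell_\star$. Hence the procedure in (i) is optimal for all $s<d/4$ simultaneously.*

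If only the rate is wanted, a known spectral gap can replace smoothness. The next result allows Metropolis–Hastings kernels and unbounded state spaces.

**Proposition 4.3.** *Consider all stationary reversible chains on an arbitrary state space for which $P$ contracts centered functions in $L^2(\pi)$ by a known $\rho<1$. Let $g$ and $\bar a=\bar b$ be bounded by a known constant, with $\bar b$ fitted on an independent run. Let $\hat v(\ell)$ be the average of (3.1), centered by sample means. There is a constant $B$ such that*
$$U_n=\hat v(1)+\frac{\hat v(2)-\hat v(1)}{1-\rho}+Bn^{-1/2}$$
*is honest. Moreover $U_n-v=O_p(n^{-1/2})$ whenever $\|\bar b-b\|_\pi=O_p(n^{-1/4})$.*

## 5 Discussion and comparison with similar approaches

The idea of supplying the tail from a model, with the bandwidth acting as a switch, comes from Liu and Chan (2026). Formula (3.1) is a corrected relative of their additive form. Several other lines of work are close.

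- *Parametric rates for the LRV.* These are known for finite state spaces (Agrawal et al., 2024) and when couplings can be simulated (Douc et al., 2022). Berg and Song (2023) exploit reversibility through shape constraints. Greenwood and Wefelmeyer (1995) develop classical efficiency theory for Markov chains, and Fan and Glynn (2026) do so for chains with a known recursion. None of these determines the cost of uniform validity.
- *Product-form bias.* Identity (3.2) is of the doubly robust type used by Chernozhukov et al. (2018) and, for Markov decision processes, by Kallus and Uehara (2022). They assume a rate like (3.3), whereas we need it only for efficiency. Lorpaiboon et al. (2023) use additional lags to compensate for an imperfect basis. The inequality behind Proposition 4.3 is a familiar residual bound in numerical linear algebra (Golub and Meurant, 2010).
- *Testing before adapting.* Our tests are quadratic statistics in the manner of Ingster (1987). Robins and van der Vaart (2006) and Bull and Nickl (2013) use such statistics for adaptive $L^2$ confidence sets. Liu, Mukherjee and Robins (2020) use them to falsify the coverage of doubly robust intervals.
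- *Random-sign lower bounds.* These priors and the threshold $d/4$ are known for quadratic and bilinear functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). They correspond to our first jump.

The new elements are the alternation of testing and damping, and a matching prior that passes a signal through hidden states at a sequence of different resolutions.

The exact results assume a compact state space and a positive density. For general chains we do not determine the constant at the jump points. We also make no optimality claim for the uncertified arm, which loses a logarithmic factor. The thresholds were chosen for the proofs and have not been tuned for finite samples.

## Appendix A Technical proofs

We use this case of the theorem of McLeish (1974). Suppose a martingale difference array is bounded by constants tending to zero, and its sum of squares converges in probability to a constant $c^2>0$. Then its sum converges weakly to $\mathrm N(0,c^2)$.

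### A.1 Proof of main results

The four blocks are within $C\rho^M$ in total variation of independent stationary blocks, so we treat them as independent. Put
$$f_i=\pi P^{i-1}r,\qquad f_i^*=\pi P^{*(i-1)}r^* .$$

**Lemma A.1.** *There is an event $\mathcal E_n$, determined by $B_0,B_1,B_2$ and of probability tending to one uniformly, on which the following hold. Certification implies*
$$\max(\|\Pi_Kf_i\|^2,\|\Pi_Kf_i^*\|^2)\le C\lambda_K\quad\text{for all tested }(i,K).\tag{A.1}$$
*Conversely, (A.1) with $C=1/12$ implies certification.*

**Lemma A.2.** *If $\beta$ is not a jump point and (A.1) holds, then $\|r\|+\|r^*\|=o(1)$ and $v(\ell_\star)-v=o(n^{-1/2})$, uniformly.*

**Proof of Theorem 3.3 and Proposition 4.1.** Condition on $B_0,B_1,B_2$ and work on $\mathcal E_n$. All bounds below are uniform. Centering by sample means changes the average of $\psi_t$ by $O_p(M/n)$.

Let $\psi_t^\circ$ be (3.1) with the true $a,b$. Telescoping gives
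$$\psi_t^\circ-v=(w-Pw)(S_t)+2Y_t\sum_{k=1}^\ell D_{t+k}+2a(S_t)D_{t+\ell}.$$
Collecting terms by the index of $D$, we obtain, over any interval of times,
$$\sum_t(\psi_t^\circ-v)=\sum_tu_\ell(S_{t:t+\ell})+O(\ell^2).$$
The summands on the right are martingale differences bounded by $CM$. By (2.1), the average of their squares is $\sigma_\ell^2+O_p(M^3n^{-1/2})$. Hence the average of $\psi_t^\circ-v$, multiplied by $n^{1/2}/\sigma_\ell$, converges weakly to $\mathrm N(0,1)$ along every sequence of chains.

Let $\chi_t=\psi_t-\psi_t^\circ$. We claim that $\mathsf E\chi_0=o(n^{-1/2})$ and that $\sup_m m^{-1}\operatorname{Var}(\sum_{t\le m}\chi_t)=o(\sigma_\ell^2)$.

In the certified arm, $\ell$ is fixed and $\mathsf E\chi_0^2\le C(\|r\|^2+\|r^*\|^2)$. The claim follows from Lemma A.2 and (2.1).

In the other arm, $\mathsf E\chi_0=O(\rho^M)$. Also $\chi_t$ is a sum of four products $f(S_t)f'(S_{t+k})$ of bounded centered functions, with $k\in\{M-1,M\}$. The lag-$t$ autocovariance of such a product is $O(\rho^t)$ for $0\le t\le k$, and $O(\rho^{t-k})$ for $t>k$. So the supremum is $O(1)$, while $\sigma_M^2\ge cM$. This proves the claim.

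It follows that $n^{1/2}(\hat v-v)/\sigma_\ell\Rightarrow\mathrm N(0,1)$, and that the LRV of $\psi_t$ is $\sigma_\ell^2\{1+o(1)\}$. Each sample autocovariance in $\hat\sigma^2$ has mean absolute error $O(M^3n^{-1/2})$ by (2.1). The omitted lags contribute $O(M^2\rho^M)$. Thus $\hat\sigma/\sigma_\ell\to1$ in probability, which proves (i).

Under (3.3), $\|f_i\|^2+\|f_i^*\|^2=o_p(\lambda_{K_0})$. The model is then certified with probability tending to one, which proves (ii). For several models, intersect their events $\mathcal E_n$. ∎

**Construction for the lower bounds.** Fix an interior $p_0$, an integer $\ell\ge1$ and small $\eta,\epsilon>0$. The symbols $\mathsf P_0,\mathsf E_0,\pi_0,v_0,u_\ell$ refer to $p_0$. Write $D(S_0,S_1)=D_1$ and $D^*(S_0,S_1)=D_0^*$. Throughout, $\theta=hn^{-1/2}$ with $h\ge0$ fixed. Constants may depend on these choices.

Choose polynomials $H_1$ and $H_{k,i}$, for $2\le k\le\ell$ and $1\le i\le k$, which are $L^2$ approximations
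$$H_1\approx p_0u_1,\qquad H_{k,1}\approx2p_0D^*,\qquad H_{k,i}\approx p_0\ \ (1<i<k),\qquad H_{k,k}\approx p_0D .$$
Their supremum norms can be kept bounded as the accuracy increases. By subtracting $y$-integrals, arrange that $\int H_1\,dy=\int H_{k,k}\,dy=0$. Let $q$ bound all their degrees.

Choose a smooth $\omega$, supported inside the unit cube, with $|\omega|\le1$ and $\int(1-\omega^2)$ small, that is orthogonal to all polynomials of degree at most $q$. For example, cut the cube into $2^{q+1}$ equal slabs and place translates of one smooth cutoff on them with Thue–Morse signs. The signed sum of translates is a difference operator of order $q+1$, which gives the orthogonality.

For each $k$, take dyadic sizes $K_{k,1},\ldots,K_{k,k-1}\ge n^{1+\epsilon}$, set $K_{k,0}=K_{k,k}=1$, and take amplitudes $\delta_{k,i}>0$ such that
$$\delta_{k,i}=\delta_{k,k+1-i}\le n^{-\epsilon},\qquad \delta_{k,i}\max(K_{k,i-1},K_{k,i})^\beta\to0,\qquad n^{1/2}\prod_{i=1}^k\delta_{k,i}\to\infty .\tag{A.2}$$

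For each level $1\le i<k$, give every cube of the partition of size $K_{k,i}$ a pair of symmetric random signs $(\varepsilon,\varepsilon')$. All pairs are independent. Set $\varepsilon'=\varepsilon$, except at the middle level $i=\lfloor k/2\rfloor$, where
$$\mathsf E(\varepsilon\varepsilon')=\tau_k=\theta\Big/\prod_{i=1}^k\delta_{k,i}\to0 .$$
Let $\omega_{k,i}$ consist of a rescaled copy of $\omega$ on each cube. Multiply these copies by $\varepsilon$ to obtain $\xi_{k,i}$, and by $\varepsilon'$ to obtain $\xi'_{k,i}$. With $\xi'_{k,0}=\xi_{k,k}=1$, define the random kernel
$$p(x,y)=p_0(x,y)+\theta H_1(x,y)+\sum_{k=2}^\ell\sum_{i=1}^k\delta_{k,i}H_{k,i}(x,y)\,\xi'_{k,i-1}(x)\,\xi_{k,i}(y).\tag{A.3}$$
Every added term integrates to zero in $y$. By (A.2), $\|p-p_0\|_{C^s}\to0$ uniformly in the signs, so $p\in\mathcal P$ for large $n$.

Let $\mathsf Q_\theta$ be the law of $S_{1:n}$ when the signs are drawn first and the chain is then started from $\pi_0$. The stationary density of $p$ tends uniformly to $\pi_0$. Hence using the stationary start instead changes this law by $o(1)$ in total variation.

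For a run $I$ of $k$ transitions through states $x_0,\ldots,x_k$, put $u_I=(H_1/p_0)(x_0,x_1)$ if $k=1$, and
$$u_I=\prod_{i=1}^k\frac{H_{k,i}}{p_0}(x_{i-1},x_i)\prod_{i=1}^{k-1}\omega_{k,i}^2(x_i)\qquad\text{if }2\le k\le\ell .$$
Let $\tilde u(S_{0:\ell})$ be the sum of $u_I$ over the runs ending at $S_\ell$. It is bounded, and $\mathsf E_0(\tilde u\mid S_{0:\ell-1})=0$. By (2.2),
$$u_\ell(S_{0:\ell})=u_1(S_{\ell-1},S_\ell)+2\sum_{k=2}^\ell D^*_{\ell-k}D_\ell .\tag{A.4}$$
So we can choose the polynomials, and then $\omega$, such that $\mathsf E_0(\tilde u-u_\ell)^2\le\eta^2$ for all $n$.

**Lemma A.3.** *For the random kernel (A.3), $v(p)=v_0+\theta\,\mathsf E_0(\tilde uu_\ell)+o_p(n^{-1/2})$.*

**Lemma A.4.** *(i) Let $h>0$. Along a subsequence on which $\mathsf E_0\tilde u^2\to\mathcal I>0$,*
$$\log(d\mathsf Q_\theta/d\mathsf Q_0)\Rightarrow\mathrm N(-h^2\mathcal I/2,\ h^2\mathcal I)\quad\text{under }\mathsf Q_0 .$$

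*(ii) Let $W_{k,i}=\max(\delta_{k,1}\cdots\delta_{k,i},\ \delta_{k,i+1}\cdots\delta_{k,k})$. If*
$$n^2W_{k,i}^4/K_{k,i}\to0\qquad(1\le i<k\le\ell),\tag{A.5}$$
*then the total variation distance between $\mathsf Q_0$ and $\mathsf P_0$ tends to zero.*

**Proof of Theorems 3.2 and 3.4.** Any subsequence has a further subsequence on which $\mathsf E_0\tilde u^2\to\mathcal I$ and $\mathsf E_0(\tilde uu_\ell)\to\mathcal J$. Here $|\mathcal I^{1/2}-\sigma_\ell|\le\eta$ and $\mathcal J\ge\sigma_\ell(\sigma_\ell-\eta)>0$.

Take $h>x/\mathcal J$ and let $A_n=\{U_n\le v_0+xn^{-1/2}\}$. Honesty and Lemma A.3 give $\limsup\mathsf Q_\theta(A_n)\le\alpha$. Lemma A.4(i), Le Cam's third lemma and the Neyman–Pearson lemma then give $\limsup\mathsf Q_0(A_n)\le\Phi(h\mathcal I^{1/2}-z)$. The law $\mathsf Q_0$ does not depend on $h$. Letting $h\downarrow x/\mathcal J$ yields
$$\limsup_{n\to\infty}\mathsf Q_0(A_n)\le\Phi\Big\{\frac{x(\sigma_\ell+\eta)}{\sigma_\ell(\sigma_\ell-\eta)}-z\Big\}.\tag{A.6}$$
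It remains to choose the sizes and amplitudes. There is nothing to choose if $\ell=1$.

For Theorem 3.2, let $\ell=\ell_\star\ge2$. Choose $\beta'\in(\beta,1/4)$ so that the exponents $\kappa'_k$ computed from $\beta'$ still exceed one for all $k\le\ell$. Set
$$K_{k,i}=K_{k,k-i}\asymp n^{\kappa'_{2i}}\log n\qquad(1\le i\le k/2),$$
$$\delta_{k,1}=n^{-\beta'\kappa'_2},\qquad\delta_{k,i}=n^{-\beta'\kappa'_{2i-2}}\qquad(2\le i\le\lceil k/2\rceil),$$
and extend the amplitudes by symmetry. The recursion in Definition 3.1 gives
$$W_{k,i}=W_{k,k-i}=n^{(\kappa'_{2i}-2)/4}\quad(i\le k/2),\qquad\prod_{i=1}^k\delta_{k,i}=n^{\kappa'_k/2-1}.$$
So (A.5) holds, with ratio of order $1/\log n$. The sizes decrease toward the middle level and $\beta'>\beta$, so (A.2) holds for small $\epsilon$. By Lemma A.4(ii), we may replace $\mathsf Q_0$ by $\mathsf P_0$ in (A.6). Now let $\eta\to0$.

For Theorem 3.4, let $\ell=\ell_\dagger\ge2$, so that $\ell\beta<1/2$. Take $K_{k,i}\asymp n^{1+\epsilon}$ and $\delta_{k,i}=n^{-\beta(1+2\epsilon)}$. Then (A.2) holds for small $\epsilon$. At $\theta=0$ the kernels eventually lie in $\mathcal U$, and $v(p)=v_0+o_p(n^{-1/2})$ by Lemma A.3. Bound the infimum over $\mathcal U$ by the average over the signs, and apply (A.6) with any $x'>x$. Then let $x'\downarrow x$ and $\eta\to0$. ∎

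**Proof of Corollary 3.5.** In case (a), let $s\to0$, choosing $L$ so that $p_0$ remains interior. In case (b), append independent uniform coordinates to the state and let $d'\to\infty$. This changes neither the law of $X_{1:n}$ nor any $\sigma_\ell$. In both cases $\ell_\star\to\infty$, so the right side of (3.4) tends to $\Phi(-z)=\alpha$. ∎

**Proof of Theorem 4.2.** (i) We may assume $s\le1$, after enlarging $L$. Given $B_0$, the average of $\bar D_t^*\bar D_{t+2}$ has mean $\|r\|_\pi^2+(\mu-\bar\mu)^2$ and variance $O(1/N)$. The proof of Lemma A.1 uses only boundedness of $\bar b$. Hence, with probability tending to one uniformly, certification implies
$$\|f_1\|^2\le CMn^{-1/2},\qquad\|\Pi_{K_0}f_1\|^2\le C\lambda_{K_0}.$$
Likewise, a well specified model is certified with probability tending to one.

Let $\Gamma_0$ be the operator defined in the proof of Lemma A.2. By (3.2) and (A.7) below,
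$$|v-v(2)|=2|\langle f_1,\Gamma_0f_1\rangle|\le C\lambda_{K_0}+CK_0^{-\beta}Mn^{-1/2}=o(n^{-1/2}).$$
This replaces Lemma A.2, and the proof of Theorem 3.3 applies.

(ii) Suppose $\beta<1/4$. The function $J_0(x,y)=\pi_0(x)p_0(x,y)$ is symmetric. Put $f=g_c+b$. As before, choose polynomial approximations
$$V\approx J_0\{2f(x)f(y)+w(x)+w(y)\},\qquad F\approx\sqrt2\,J_0D^*,$$
with $V$ symmetric and $\int F(x,y)\,dx=0$. Let $\xi$ be a single random-sign function as above, on about $n^{1+\epsilon}$ cubes, where $(1+\epsilon)\beta<1/4$ and $\epsilon<1/4$. Define
$$J=J_0+\theta V+\theta^{1/2}\{F(x,y)\xi(y)+F(y,x)\xi(x)\}.$$
Then $m(x)=\int J\,dy=\pi_0(x)+\theta\int V\,dy$ does not depend on the signs. The kernel $p=J/m$ is reversible and tends to $p_0$ in $C^s$. It has the form (A.3) with $\ell=2$, $\delta_{2,1}=\delta_{2,2}=\theta^{1/2}$, $\tau_2=1$, and
$$H_1=\frac{V-p_0\int V\,dy}{m},\qquad H_{2,1}=\frac{F(x,y)}{m(x)},\qquad H_{2,2}=\frac{F(y,x)}{m(x)} .$$
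Since $a=b$ and $D^*(y,x)=D(x,y)$, the function $\tilde u$ approximates $u_2$.

The proofs of Lemmas A.3 and A.4(i) use the functions $H$ only through their boundedness and the zero-integral conditions. They apply here with $\varepsilon=\varepsilon'$ treated as one sign and with $\mathsf P_0$ in place of $\mathsf Q_0$. The only step that changes is (A.11), which becomes $Z_\theta=1+O(\theta)$. This holds because a nonvanishing term that contains one sign factor must contain at least two, each with amplitude $\theta^{1/2}$. Thus (A.6) holds under $\mathsf P_0$ with $\ell=2$. If $\beta\ge1/4$, take $F=0$ and $\ell=1$. ∎

**Proof of Proposition 4.3.** Lemma 3.1 and (2.1) need only the spectral gap. By Lemma 3.1, $v(2)-v(1)=2\|r\|_\pi^2\le8\|\bar b-b\|_\pi^2$, and
$$0\le v-v(1)=2\langle r,(I-P)^{-1}r\rangle_\pi\le\frac{v(2)-v(1)}{1-\rho}.$$
By (2.1), $\mathsf E|\hat v(\ell)-v(\ell)|\le Cn^{-1/2}$ for $\ell=1,2$. Markov's inequality completes the proof. ∎

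### A.2 Proof of lemmas

**Proof of Lemma 2.1.** (i) The terms of (A.4) are orthogonal, because $\mathsf E(D_t^*\mid S_{t+1},S_{t+2},\ldots)=0$. This gives the identity. Mixing gives $\mathsf E(D_0^*D_k)^2\to v^2$.

Since $g_c=(I-P)(g_c+b)$, we have $\|g_c+b\|_\pi^2\ge\gamma_0/4\ge c$, and similarly for $g_c+a$. The bound $p\ge L^{-2}\pi$ then gives $\mathsf E(D_k^2\mid S_{k-1})\ge c$. In particular $v\ge c$, and every increment lies in $[c,C]$. The same bound gives
$$\sigma_1^2\ge L^{-2}\int\operatorname{Var}_\pi\big\{2(g_c+a)(x)\,(g_c+b)+w\big\}\pi(x)\,dx\ge4L^{-2}\|g_c+a\|_\pi^2\|g_c+b\|_\pi^2\ge c .$$

(ii) The three factors are centered, so $\mathsf E(Y_iY_ju)$ decays geometrically in the largest time gap between them. This gives the stated convergence.

Pairs with $i,j<\ell$ contribute zero. Write $A=a(S_0)+\sum_{t=0}^{\ell-1}Y_t$. By the Markov property, pairs with exactly one index below $\ell$ contribute
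$$2\mathsf E\{uA(g_c+b)(S_\ell)\}=2\mathsf E(uAD_\ell).$$
Pairs with $i,j\ge\ell$ contribute $\mathsf E\{uw(S_\ell)\}=\mathsf E[u\{w(S_\ell)-Pw(S_{\ell-1})\}]$. ∎

**Proof of Lemma 3.1.** For $k\ge2$, stationarity gives
$$v(k)-v(k-1)=2\mathsf E\{(Y_0+\bar a_0-\bar a_1)(Y_k+\bar b_k-\bar b_{k-1})\}.$$
Given $S_1$, the two factors are independent, with means $r^*(S_1)$ and $P^{k-2}r(S_1)$. Sum over $k>\ell$ and use $v(k)\to v$. ∎

**Proof of Lemma A.1.** Condition on $B_0$. The statistic $T_{i,K}$ is the inner product of two independent averages of $\Pi_K(S_t,\cdot)\bar D_{t+i}$. Each has mean $\Pi_K\{f_i+(\mu-\bar\mu)\pi\}$, whose squared norm we call $A$. Each has a covariance operator of rank at most $CK$ and, by (2.1), of norm at most $C/N$. Therefore
$$\mathsf ET_{i,K}=A,\qquad\operatorname{Var}T_{i,K}\le C(K/N^2+A/N)\le C(A+\lambda_K)^2/M .$$
The same holds for $T^*_{i,K}$.

There are $O(\log n)$ statistics. By Chebyshev's inequality, with probability $1-O(1/\log n)$ all of them satisfy $|T-A|\le(A+\lambda_K)/2$, and also $L^2(\mu-\bar\mu)^2\le\lambda_{K_0}/12$. On this event, $T\le\lambda_K$ implies $A\le3\lambda_K$, and $A\le\lambda_K/3$ implies $T\le\lambda_K$. Both assertions follow. ∎

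**Proof of Lemma A.2.** We have $f_{i+1}=\Gamma_+f_i$ and $f^*_{i+1}=\Gamma_-f_i^*$, where $\Gamma_+$ and $\Gamma_-$ have Lebesgue kernels $\pi(x)p(x,y)/\pi(y)$ and $p(y,x)$. Let $\Gamma_0$ have kernel $\sum_{m\ge1}\{p^{(m)}(x,y)-\pi(y)\}/\pi(y)$, where $p^{(m)}$ is the $m$-step density.

All three kernels are bounded in $C^s$ in each variable. For $\Gamma_0$, use $|p^{(m)}-\pi|\le C\rho^m$ and factor out the first or the last transition. Taylor approximation on each cube now gives, for each of these operators,
$$\|\Gamma(I-\Pi_K)\|+\|\Gamma-\Pi_K\Gamma\Pi_K\|\le CK^{-\beta}.\tag{A.7}$$
Since $r=P(g_c+\bar b)-\bar b$, the function $f_1$ is bounded in $C^s$, and so is $f_1^*$. Hence
$$\|f_1\|^2+\|f_1^*\|^2\le C(\lambda_K+K^{-2\beta})\qquad(K_0\le K\le n^2).\tag{A.8}$$
Taking $K=K_0$ proves the first assertion.

Put $j=\lceil\ell_\star/2\rceil$. By (3.2),
$$|v-v(\ell_\star)|\le C\|f_j^*\|\,\|f_j\|\ \text{ if }\ell_\star=2j-1,\qquad v-v(\ell_\star)=2\langle f_j^*,\Gamma_0f_j\rangle\ \text{ if }\ell_\star=2j .$$
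If $\beta>1/4$, then $\ell_\star=1$, and (A.8) with $K=K_0$ finishes the proof.

Let $\beta<1/4$. We show by induction that, for $i\le j$,
$$\|f_i\|^2\le C\lambda_{K_0}+CMn^{\kappa_{2i}/2-1},$$
and likewise for $f_i^*$. For $i=1$, take $K\asymp n^{\kappa_2}$ in (A.8). Suppose the bound holds for some $i\le j$ with $\kappa_{2i}>1$. The latter condition is satisfied for all $i<j$. The second term then dominates, and (A.1) gives
$$\|\Pi_Kf_i\|^2\le C(M/n)\min(K,n^{\kappa_{2i}})^{1/2}\qquad\text{for all }K\ge K_0.\tag{A.9}$$
Write $K^+=2^dK$ and expand
$$f_{i+1}=\Gamma_+\Pi_{K_0}f_i+\sum_{K\ge K_0}\Gamma_+(I-\Pi_K)\Pi_{K^+}f_i .$$
By (A.7) and (A.9),
$$\|f_{i+1}\|\le C\lambda_{K_0}^{1/2}+C(M/n)^{1/2}\sum_KK^{-\beta}\min(K,n^{\kappa_{2i}})^{1/4}.$$
The dyadic sum is $O(n^{(1/4-\beta)\kappa_{2i}})=O(n^{\kappa_{2i+2}/4})$. This completes the induction.

If $\ell_\star=2j-1$, then $\kappa_{2j}<1$, and the bias is $o(n^{-1/2})$. If $\ell_\star=2j$, then $\kappa_{2j}>1$, so (A.9) holds for $f_j$ and $f_j^*$. Expand
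$$\Gamma_0=\Pi_{K_0}\Gamma_0\Pi_{K_0}+\sum_{K\ge K_0}\Pi_{K^+}(\Gamma_0-\Pi_K\Gamma_0\Pi_K)\Pi_{K^+}.$$
This gives
$$|\langle f_j^*,\Gamma_0f_j\rangle|\le C\lambda_{K_0}+\frac{CM}{n}\sum_KK^{-\beta}\min(K,n^{\kappa_{2j}})^{1/2}\le C\lambda_{K_0}+CMn^{\kappa_{2j+1}/2-1},$$
which is $o(n^{-1/2})$ because $\kappa_{2j+1}<1$. ∎

For the last two proofs, a *cell* is a cube of the coarsest dyadic partition with at least $n^{1+\epsilon}$ cubes. Each sign belongs to one cell, and signs in different cells are independent. Under every law considered, the conditional probability that $S_t$ falls in a given cell, given the past, is at most $Ln^{-1-\epsilon}$.

Regard $e_t=(S_{t-1},S_t)$ as an edge between two cells. For a set $G$ of edges, define
$$Z_\theta(G)=\mathsf E_{\mathrm{signs}}\prod_{e\in G}\frac{p(e)}{p_0(e)} .$$
With $G_t=\{e_2,\ldots,e_t\}$, the density of $\mathsf Q_\theta$ with respect to $\mathsf P_0$ on $S_{1:t}$ is $Z_\theta(G_t)$.

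Expand the product using (A.3). In each term, every edge carries the factor $1$, the factor $\theta H_1/p_0$, or one *link* $(k,i)$ from the double sum. Suppose $G$ consists of $m\le2M$ consecutive edges through distinct cells. A term then has nonzero expectation only if its links form complete runs $(k,1),\ldots,(k,k)$. Each run $I$ contributes $\tau_k\prod_i\delta_{k,i}\,u_I=\theta u_I$. Hence
$$Z_\theta(G)=1+\theta\sum_{I\subset G}u_I+O(m^2\theta^2).\tag{A.10}$$

**Proof of Lemma A.3.** Center $g$ so that $\mu(p_0)=0$, and let $\Psi=X_M^2+2\sum_{k=1}^MX_MX_{M+k}$. For the chain $p$ started from $\pi_0$,
$$\mathsf E_p\Psi=v(p)+(2M+1)\mu(p)^2+o(1/n),\qquad\mathsf E_pX_M=\mu(p)+o(1/n).$$
Changing the signs in one cell leaves the density unchanged on paths that avoid that cell. It therefore changes these two expectations by at most $CM^2n^{-1-\epsilon}$. By the Efron–Stein inequality, their variances over the signs are $O(M^4n^{-1-\epsilon})=o(1/n)$.

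The states $S_{1:2M}$ lie in distinct cells except with probability $O(M^2/n)$. So (A.10) gives $\mathsf E_{\mathsf Q_\theta}X_M=O(Mn^{-1/2})$ and
$$\mathsf E_{\mathsf Q_\theta}\Psi=\mathsf E_0\Psi+\theta\,\mathsf E_0\Big(\Psi\sum_Iu_I\Big)+O(M^3/n).$$
The first bound shows that $M\mu(p)^2=o_p(n^{-1/2})$. In the second, group the runs by their final time. Runs ending by time $\ell$ contribute $O(M\rho^M)$. By stationarity and Lemma 2.1(ii), the remaining runs contribute $\mathsf E_0(\tilde uu_\ell)+o(1)$. ∎

**Proof of Lemma A.4.** Fix an integer $R>\max(\ell,1/\epsilon)$.

*Step 1: the graph is locally a tree.* The probability that some cell is visited more than $R$ times is at most $n^{R+1}(Ln^{-1-\epsilon})^R\to0$.

Now consider a cycle of $m$ edges, counting loops and double edges as cycles. If its time indices form $m'$ maximal runs, it involves $m+m'$ distinct times in only $m$ cells. This requires $m'$ returns to earlier cells, and there are $O(n^{m'})$ choices of indices. Hence $G_n$ contains a cycle of length at most $4R$ with probability $O(n^{-\epsilon})$. We work outside these two events, under either $\mathsf P_0$ or $\mathsf Q_0$.

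Let $\mathcal B_t$ consist of the edges of $G_t$ having an endpoint at distance less than $R$ in $G_t$ from an endpoint of $e_t$. It is a tree with a bounded number of edges. Put $\mathcal B_t^-=\mathcal B_t\setminus\{e_t\}$.

*Step 2: localization.* We use Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) in the following form. Let $\nu,\nu'$ be strictly positive laws on a finite product of finite sets. Let $\Lambda_{ij}$ be the largest total variation change in the $\nu$-conditional law of coordinate $i$, given the others, when only coordinate $j$ changes. Let $\Delta_j$ be the largest total variation distance between the conditional laws of coordinate $j$ under $\nu$ and $\nu'$. If $\max_i\sum_j\Lambda_{ij}<1$, then
$$|\nu f-\nu'f|\le\sum_{i,j}\operatorname{osc}_i(f)\sum_{m\ge0}(\Lambda^m)_{ij}\Delta_j,$$
where $\operatorname{osc}_i(f)$ is the oscillation of $f$ in coordinate $i$.

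Take one coordinate per cell, consisting of all its signs. Let $\nu$ and $\nu'$ be the law of the signs tilted by the factors $p/p_0$ over $G_{t-1}$ and over $\mathcal B_t^-$, respectively. Let $f=(p/p_0)(e_t)$. Every factor is $1+O(n^{-\epsilon})$, so $\Lambda$ is supported on adjacent cells and has row sums $O(n^{-\epsilon})$. Also $\Delta_j=0$ at distance less than $R$ from $e_t$. Since $R\epsilon>1$,
$$q_{\theta,t}:=\frac{Z_\theta(G_t)}{Z_\theta(G_{t-1})}=\frac{Z_\theta(\mathcal B_t)}{Z_\theta(\mathcal B_t^-)}+O(1/n).$$

*Step 3: a bound on trees.* We claim that
$$Z_\theta(G)=Z_0(G)+O(\theta)\qquad\text{for }G=\mathcal B_t,\ \mathcal B_t^- .\tag{A.11}$$
The expansion has a bounded number of terms. Those containing $\theta H_1$ are $O(\theta)$. Any other term that depends on $\theta$ has a middle-level cube at which both $\varepsilon$ and $\varepsilon'$ occur to odd powers. It therefore contains a factor $\tau_k$.

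For this $k$, form an auxiliary graph whose vertices are the cubes of levels $1,\ldots,k-1$. A link $(k,i)$ on the edge $(x,y)$ joins the level-$(i-1)$ cube of $x$ to the level-$i$ cube of $y$. Each end at level $0$ or $k$ is a separate leaf. This graph is a forest, because a cycle in it would project to a closed trail in $G$. In a nonvanishing term every cube has even degree. So every maximal path ends at levels $0$ or $k$.

Write $j=\lfloor k/2\rfloor$, $A=\delta_{k,1}\cdots\delta_{k,j}$ and $A'=\delta_{k,j+1}\cdots\delta_{k,k}$. The symmetry in (A.2) gives
$$\delta_{k,j+1}A\le A'\le A .$$
The distinguished cube meets a link $(k,j)$ and a link $(k,j+1)$. Extend these two links to a maximal path, and call the product of the amplitudes along a path its weight.

- The half starting with $(k,j)$ has weight at most $A$ if it ends at level $0$, and at most $A'\le A$ if it ends at level $k$.
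- The other half has weight at most $A'$ if it ends at level $k$, and at most $\delta_{k,j+1}A\le A'$ if it ends at level $0$.

The term is thus bounded by $C\tau_kAA'=C\theta$. This proves (A.11).

*Step 4: proof of (i).* Under $\mathsf Q_0$, the variables $\zeta_t=q_{\theta,t}/q_{0,t}-1$ are martingale differences, bounded everywhere by $Cn^{-\epsilon}$. Steps 2 and 3 give $\zeta_t=O(n^{-1/2})$ for all $t$.

The expected number of pairs of times sharing a cell is $O(n^{1-\epsilon})$. So for all but $o_p(n)$ values of $t$, none of the cells of $S_{t-R-1},\ldots,S_t$ is visited twice. For such $t$, the tree $\mathcal B_t$ consists of consecutive edges, and (A.10) gives
$$\zeta_t=\theta\tilde u(S_{t-\ell:t})+O(1/n).$$
Apply (2.1) conditionally on the signs, and use $\|p-p_0\|_\infty\to0$. This yields $\sum_t\zeta_t^2\to h^2\mathcal I$ in probability. Finally,
$$\log(d\mathsf Q_\theta/d\mathsf Q_0)=\sum_t\log(1+\zeta_t)=\sum_t\zeta_t-h^2\mathcal I/2+o_p(1),$$
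and McLeish's theorem proves (i).

*Step 5: proof of (ii).* Let $\theta=0$. The two middle signs are now independent, so we treat them as separate vertices of the auxiliary forest. Each has even degree in a nonvanishing term, and no path joins level $0$ to level $k$.

A nonvanishing term of $Z_0(\mathcal B_t)-Z_0(\mathcal B_t^-)$ has a link on $e_t$. Extend it to a maximal path. Suppose both ends are at level $0$, and let $i$ be the highest level reached. The path uses each of the link types $(k,1),\ldots,(k,i)$ at least twice, so its weight is at most $W_{k,i}^2$. Where it turns, two distinct edges end in the same level-$i$ cube. If both ends are at level $k$, the same argument applies at the lowest level reached, where two distinct edges start in the same cube. Therefore
$$|q_{0,t}-1|\le\frac Cn+C\sum_{k,i}W_{k,i}^2\,\mathbf 1\{\text{two distinct times in }\mathcal B_t\text{ share a cube of the partition of size }K_{k,i}\}.$$
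Under $\mathsf P_0$, the expected number of pairs of times sharing such a cube is at most $Ln^2/K_{k,i}$. By Step 1, each pair belongs to a bounded number of trees $\mathcal B_t$. So (A.5) gives $\sum_t(q_{0,t}-1)^2\to0$ in $\mathsf P_0$-probability.

The variables $q_{0,t}-1$ are $\mathsf P_0$-martingale differences bounded by $Cn^{-\epsilon}$. Stopping when their sum of squares first exceeds a small constant shows that their sum also tends to zero in probability. Hence $d\mathsf Q_0/d\mathsf P_0=\prod_tq_{0,t}\to1$ in probability, which implies convergence in total variation. ∎
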